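\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ball}{\mathbb B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathsf T}
\newcommand{\ML}{\operatorname{MSPE}_n^{\mathrm L}}
\newcommand{\MN}{\operatorname{MSPE}_n^{\mathrm{NL}}}
\newcommand{\MO}{\operatorname{MSPE}_n^{\mathrm O}}
\newcommand{\YN}{\widehat Y_n^{\mathrm{NL}}}
\newcommand{\YO}{\widehat Y_n^{\mathrm O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
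\DeclareMathOperator{\tr}{tr}
\title{Latent Information Beyond Kriging:\\ Sharp Fixed-Domain Thresholds at Random Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a random field is a noninvertible function $F$ of independent Gaussian
fields, the optimal predictor based on the observations may be less accurate
than an oracle that sees the latent values. The two are known to be
asymptotically equivalent under regularity conditions that make kriging
efficient. We determine what happens beyond those conditions. The model is
known, the latent spectral density has a polynomial tail with smoothness $\nu$,
and the field is observed without noise at $n$ independent uniform sites in
$[0,1]^d$. Put $h=n^{-1/d}$. For every $\nu>0$ and every $F$ that is
approximately differentiable almost everywhere, the predictive distributions
of the observer and the oracle merge on the scale $h^\nu$, and both are
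asymptotically Gaussian. Their mean squared prediction errors (MSPEs) can still
differ because of rare events. For $1\le\beta<\nu$, the two MSPEs are
asymptotically equivalent for all $\beta$-H\"older transformations of finitely
many latent fields if and only if $\beta>\nu-d(\nu-1)/(2\nu)$. For
skew-Gaussian and censored fields with $\nu>1$, the optimal MSPE has order
$h^{\min(2\nu,d+6)}$, that of kriging has order $h^{\min(2\nu,3)}$, and
equivalence with the oracle holds exactly when $\nu<3+d/2$. The design matters:
on lattices, equivalence fails for some $\beta$-H\"older transformation
whenever $1\le\beta<\nu$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many non-Gaussian random fields have the form
\begin{equation}\label{eq:model}
 Y(s)=F\{Z_1(s),\ldots,Z_q(s)\},\qquad s\in D,
\end{equation}
where the $Z_j$ are independent copies of a stationary Gaussian field. If
$q>1$, or if $F$ folds or censors its argument, the data generally do not
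identify the latent values. There are then two benchmarks for prediction. One
is the conditional mean given the observed values of $Y$. The other is an
oracle, the conditional mean given the latent values at the same sites. With
kriging as a third predictor, the mean squared prediction errors (MSPEs) satisfy
\begin{equation}\label{eq:order}
 \MO\le\MN\le\ML .
\end{equation}

\citet{BA} introduced this comparison for the model~\eqref{eq:model}. They
proved that all three MSPEs are equivalent under fixed-domain asymptotics when
the latent spectral density is radially nonincreasing and $F$ has
Gaussian-Sobolev regularity of order essentially $\max(1,\nu)$, where $\nu$ is
the latent smoothness. Their proof bounds the largest term
in~\eqref{eq:order}, so it gives no information about the first inequality once
kriging is inefficient. In their example of inefficient kriging within the
class~\eqref{eq:model}, $F$ is invertible and that inequality is an equality.
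This leaves a basic question. When kriging fails to match the oracle, is
linearity the only cause, or has the transformation destroyed useful
information?

We answer the question for $n$ independent uniform sites in $D=[0,1]^d$. Write
$h=n^{-1/d}$, so that the oracle error has order $h^\nu$. The answer has three
parts.

First, latent information does not reduce the typical error. If $F$ is
approximately differentiable almost everywhere, the observer and the oracle
have the same Gaussian predictive distribution up to errors $o_P(h^\nu)$
(Theorem~\ref{thm:merge}). This holds for every $\nu$, $d$ and $q$, with no
relation between the regularity of $F$ and $\nu$.

Second, rare events can separate the MSPEs, and there is an exact threshold.
For $1\le\beta<\nu$, the equivalence $\MN\sim\MO$ holds for all $F$ of H\"older
order $\beta$ if and only if
\begin{equation}\label{eq:threshold}
 \beta>\nu-\frac{d(\nu-1)}{2\nu}.
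\end{equation}
Below the threshold, the worst-case exponent of $h$ in $\MN$ is
$2\beta+d-d/\nu$ (Theorem~\ref{thm:holder}). Unlike the order in the kriging
theorem, the threshold depends on the dimension. It also depends on the design,
since no order $\beta<\nu$ suffices on lattices
(Proposition~\ref{prop:lattice}).

Third, the separation occurs in standard models. For skew-Gaussian and censored
fields with $\nu>1$, the optimal predictor matches the oracle exactly when
$\nu<3+d/2$. For larger $\nu$, the three terms in~\eqref{eq:order} have three
different orders (Theorem~\ref{thm:skew}).

The closest earlier results are those of \citet{BA} and, for a scalar
transformation of a Mat\'ern field, \citet{HY}. Both reach the oracle through a
linear predictor. \citet[Section~5.1]{BA} also obtain a Gaussian scale mixture
as the marginal limit of the error, and note that they do not establish
convergence of the conditional predictive distribution.
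Theorem~\ref{thm:merge} establishes it for random sites. Related problems
include the estimation of composite functions from noisy data \citep{JLT,BB},
the recovery of smooth functions from noiseless random samples \citep{BDKKW},
and the reconstruction of functions with kinks \citep{ACDD}. These works study
rates over function classes rather than the value of latent observations.
\citet{Sigrist} studies predictive distributions under infill sampling when the
observations have conditional densities given a latent field, which excludes
the noiseless model~\eqref{eq:model}.

Our main tool is a side-information argument. We give the observer the part of
the latent field with frequencies below $\Lambda$. This allows $F$ to be
linearized, after which local kriging works however rough $F$ is at larger
scales. The gift carries only $O(\Lambda^d)$ units of information. Spread over
$n$ exchangeable sites, it hardly affects prediction when $\Lambda^d\ll n$, and
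it can be withdrawn. Averaging the chain rule for mutual information in this
way is classical \citep{HKS,YB,Montanari}. See \citet{SKF} for its use with
Gaussian processes and \citet{GLW} for bounds on excess risk by information.
Our spectral splitting is the reverse water-filling of rate--distortion theory
\citep{CT}. We also borrow the conditional-copy device of \citet{BA}, and apply
it given the observed data.

Section~\ref{sec:setup} sets out the model. Section~\ref{sec:main} gives the
general results, Section~\ref{sec:examples} treats skew-Gaussian and censored
fields, and Section~\ref{sec:limits} treats lattices.
Section~\ref{sec:discussion} concludes. The proofs are in the appendices.

\section{Model and prediction benchmarks}\label{sec:setup}

Let $D=[0,1]^d$ and fix a target $s_\star$ in its interior. The components of
$Z=(Z_1,\ldots,Z_q)$ are independent centered stationary Gaussian fields on
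$\R^d$ with unit variance and correlation
$\rho(s)=\int e^{\ii\lambda^\T s}f(\lambda)\dd\lambda$. We use continuous
versions. The observed field is $Y=F(Z)$ for a Borel function $F:\R^q\to\R$.
Both $F$ and $f$ are known. We write $\gamma_q$ for standard Gaussian measure,
$G$ for a vector with this law, and $\ball(s,r)$ for a closed Euclidean ball.

\begin{assumption}\label{ass:f}
The density $f$ is continuous, even and positive, and
$f(\lambda)\sim c_f\|\lambda\|^{-p}$ as $\|\lambda\|\to\infty$, where $c_f>0$,
$p=d+2\nu$ and $\nu>0$.
\end{assumption}

This is the spectral assumption of \citet{BA}, and it covers the Mat\'ern
family. It implies $f(\lambda)\asymp(1+\|\lambda\|)^{-p}$ on $\R^d$. We do not
need radial monotonicity.

\begin{assumption}\label{ass:design}
The sites $s_1,s_2,\ldots$ are independent, uniform on $D$, and independent of
$Z$. We put $h=n^{-1/d}$.
\end{assumption}

The observed and latent information sets are
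\[
 \mathcal G_n=\sigma\{s_i,Y(s_i):i\le n\}\subseteq
 \mathcal H_n=\sigma\{s_i,Z(s_i):i\le n\}.
\]
Given $\mathcal H_n$, the vector $Z(s_\star)$ is $N_q(M_n,v_nI_q)$, where $M_n$
is the latent kriging predictor and $v_n$ depends only on the sites. For
$F\in L^2(\gamma_q)$, put $\YN=\E\{Y(s_\star)\mid\mathcal G_n\}$ and
$\YO=\E\{Y(s_\star)\mid\mathcal H_n\}$. Their MSPEs are $\MN$ and $\MO$, and
$\ML$ is that of simple kriging with the true mean and covariance of $Y$. All
MSPEs are averaged over the field and the sites.

Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal G_n$, and
put $Y'=F(Z')$. Then $Y'(s_i)=Y(s_i)$ for $i\le n$, and
\begin{equation}\label{eq:identities}
 \MN=\tfrac12\E\{Y(s_\star)-Y'(s_\star)\}^2,\qquad
 \MN-\MO=\E(\YN-\YO)^2 .
\end{equation}

For $F\in W^{1,2}(\gamma_q)$, write $\mathcal D(F)=\E\|\nabla F(G)\|^2$. We use
the following result of \citet[Proposition~2 and Appendix~A.3]{BA}. Given the
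sites, the oracle MSPE equals $\Delta_F(v_n)$ for a function $\Delta_F$ with
\begin{equation}\label{eq:BA}
 0\le\Delta_F(v)\le\mathcal D(F)v,\qquad
 \lim_{v\downarrow0}\Delta_F(v)/v=\mathcal D(F).
\end{equation}

\section{The asymptotic value of latent information}\label{sec:main}

We begin with the side-information principle. For $\Lambda\ge1$, put
\begin{equation}\label{eq:split}
 b_\Lambda=\min\{f,\,c_f\Lambda^{-p}\}.
\end{equation}
On a larger probability space, write $Z=A+B$. Here $A$ and $B$ are independent
stationary Gaussian fields, independent of the sites, whose independent
components have spectral densities $f-b_\Lambda$ and $b_\Lambda$. The field $A$
is band-limited, and $\E\|B(s)\|^2\le C\Lambda^{-2\nu}$. Fix $r\in(0,1]$ such
that $s_\star+[-3r,3r]^d\subset D$.

\begin{proposition}\label{prop:side}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:design} hold, and let $n'\le n$.
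Let $T$ be a complex-valued function of $A$ and of the pairs $(s_i,Y(s_i))$
with $i\le n'$ and $s_i\in s_\star+[-r,r]^d$. There is a randomized predictor
$T'$, based only on $\mathcal G_n$ and taking values in the range of $T$, such
that the laws $P$ of $(Y(s_\star),T)$ and $P'$ of $(Y(s_\star),T')$ satisfy
\begin{equation}\label{eq:side}
 \int\bigl(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'}\bigr)^2
 \le\iota:=\frac{C\Lambda^d}{n-n'+1}.
\end{equation}
The constant $C$ depends only on $f$, $d$, $q$ and $r$. In particular,
$|P'(E)-P(E)|\le\sqrt\iota$ and $P'(E)\le2P(E)+2\iota$ for every Borel set $E$.
\end{proposition}

The proposition holds for every Borel $F$. To make use of $A$, we need $F$ to
be linear on very small scales near most points.

\begin{assumption}\label{ass:lusin}
For every $\varepsilon>0$ there is $F_\varepsilon\in C^1(\R^q)$ with
$\gamma_q(F\ne F_\varepsilon)<\varepsilon$.
\end{assumption}

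This is equivalent to approximate differentiability almost everywhere
\citep{Whitney}. The gradient $\nabla F$ is defined almost everywhere by
$\nabla F=\nabla F_\varepsilon$ on $\{F=F_\varepsilon\}$. The assumption holds
for every $F\in W^{1,1}_{\mathrm{loc}}(\R^q)$, and $\nabla F$ is then the weak
gradient \citep[Chapter~6]{EG}. Let $d_{\mathrm{BL}}$ denote the
bounded-Lipschitz distance, and put
\[
 \sigma_n^2=h^{-2\nu}v_n\|\nabla F(M_n)\|^2 .
\]

\begin{theorem}\label{thm:merge}
Suppose Assumptions~\ref{ass:f}--\ref{ass:lusin} hold, with any $d,q\ge1$ and
$\nu>0$. Let $P_n$ be the conditional distribution of $h^{-\nu}Y(s_\star)$
given either $\mathcal G_n$ or $\mathcal H_n$. Then $\sigma_n=O_P(1)$ and
\[
 d_{\mathrm{BL}}\bigl\{P_n,\;N\bigl(h^{-\nu}F(M_n),\sigma_n^2\bigr)\bigr\}
 \longrightarrow0\qquad\text{in probability}.
\]
For fixed $a\in(0,1)$, the conditional $a$-quantile of $Y(s_\star)$ under
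either information set is
\[
 F(M_n)+\Phi^{-1}(a)\sqrt{v_n}\,\|\nabla F(M_n)\|+o_P(h^\nu),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

Thus the observed data determine the center and the width of the oracle's
prediction intervals to first order, although they need not determine $M_n$.
Any first-order gap in MSPE must come from the tails of the error, as the next
result makes precise.

\begin{proposition}\label{prop:ui}
Under Assumptions~\ref{ass:f} and~\ref{ass:design}, there is a constant
$\kappa=\kappa(d,\nu,c_f)\in(0,\infty)$ such that, for every nonconstant
$F\in W^{1,2}(\gamma_q)$,
\[
 \MO\sim\kappa\,\mathcal D(F)\,h^{2\nu}.
\]
Moreover, $\MN\sim\MO$ if and only if the sequence
$h^{-2\nu}\{Y(s_\star)-Y'(s_\star)\}^2$ is uniformly integrable.
\end{proposition}

We now control these tails on H\"older classes. Write $\beta=k+\alpha$, with an
integer $k\ge0$ and $0<\alpha\le1$. For $\beta\ge1$, let $\mathcal C^\beta$
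consist of the nonconstant functions on $\R^q$ whose derivatives of orders
$1,\ldots,k$ are bounded and whose derivatives of order $k$ are globally
$\alpha$-H\"older. In particular, $\mathcal C^1$ is the class of nonconstant
Lipschitz functions. The range of interest is $\beta<\nu$, where membership in
$\mathcal C^\beta$ does not imply the regularity condition of \citet{BA}.

\begin{theorem}\label{thm:holder}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:design} hold. Let
$1\le\beta<\nu$, and put $\omega=2\beta+d-d/\nu$.
\begin{enumerate}
\item[(a)] If $\omega>2\nu$, then
$\MN\sim\MO\sim\kappa\mathcal D(F)h^{2\nu}$ for every $q$ and every
$F\in\mathcal C^\beta$.
\item[(b)] If $\omega\le2\nu$, then $\MN=O(h^{\omega-\varepsilon})$ for every
$q$, every $F\in\mathcal C^\beta$ and every $\varepsilon>0$.
\item[(c)] If $q\ge d+1$, there is $F\in\mathcal C^\beta$ such that
\[
 \limsup_{n\to\infty}h^{-\omega}\bigl(\MN-\MO\bigr)>0 .
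\]
\end{enumerate}
\end{theorem}

The exponent has a simple interpretation. Locating the latent field to accuracy
$h$ requires about $h^{-d/\nu}$ units of information. A feature of $F$ of width
$h$ can therefore escape detection on a fraction $h^{-d/\nu}/n=h^{d-d/\nu}$ of
the domain, and missing it costs $h^{2\beta}$. Since $\MO\asymp h^{2\nu}$,
parts (a) and (c) give the following characterization, including the boundary
case.

\begin{corollary}\label{cor:threshold}
Under Assumptions~\ref{ass:f} and~\ref{ass:design}, with $1\le\beta<\nu$, the
equivalence $\MN\sim\MO$ holds for all $q$ and all $F\in\mathcal C^\beta$ if and
only if~\eqref{eq:threshold} holds. In particular, for $\nu>1$ it holds for all
nonconstant Lipschitz transformations if and only if $\nu<d/2$.
\end{corollary}

\section{Examples}\label{sec:examples}

The transformation in Theorem~\ref{thm:holder}(c) has features at infinitely
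many scales. A single kink is enough to make latent information valuable,
although at a higher smoothness. We consider the skew-Gaussian field of
\citet{ZES} and the censored field,
\begin{equation}\label{eq:examples}
 Y=\mu+\delta|Z_1|+\tau Z_2\quad(\delta\ne0,\ \tau>0),
 \qquad\qquad Y=\max(Z_1,0).
\end{equation}
The results of \citet{BA} cover the first model for $\nu<3/2$.

\begin{theorem}\label{thm:skew}
Suppose Assumptions~\ref{ass:f} and~\ref{ass:design} hold with $\nu>1$. For
either field in~\eqref{eq:examples},
\[
 \MO\asymp h^{2\nu},\qquad
 \MN\asymp h^{\min(2\nu,\,d+6)},\qquad
 \ML\asymp h^{\min(2\nu,\,3)} .
\]
If $\nu<3+d/2$, then $\MN/\MO\to1$. If $\nu\ge3+d/2$, then
$\liminf\MN/\MO>1$.
\end{theorem}

Table~\ref{tab:rates} displays the regimes. Kriging loses accuracy whenever the
zero set of $Z_1$ passes within $O(h)$ of the target. A nonlinear predictor can
avoid this loss by extrapolating from the correct side. It cannot detect an
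excursion of $Z_1$ above zero that contains no site. Such an excursion covers
the target with probability of order $h^{d+2}$ and has height of order $h^2$,
which accounts for the exponent $d+6$.

\begin{table}[htbp]
\centering\small
\caption{Orders of the MSPEs for the fields in~\eqref{eq:examples}.}
\label{tab:rates}
\medskip
\begin{tabular}{@{}lcccc@{}}
\toprule
Smoothness & $\MO$ & $\MN$ & $\ML$ & $\MN\sim\MO$\\
\midrule
$1<\nu\le3/2$ & $h^{2\nu}$ & $h^{2\nu}$ & $h^{2\nu}$ & yes\\
$3/2<\nu<3+d/2$ & $h^{2\nu}$ & $h^{2\nu}$ & $h^3$ & yes\\
$\nu=3+d/2$ & $h^{d+6}$ & $h^{d+6}$ & $h^3$ & no\\
$\nu>3+d/2$ & $h^{2\nu}$ & $h^{d+6}$ & $h^3$ & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope and limitations}\label{sec:limits}

Proposition~\ref{prop:side} treats the target as one more random site. This
step cannot be carried over to regular designs, on which distinct latent fields
can be aliased.

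\begin{proposition}\label{prop:lattice}
Suppose Assumption~\ref{ass:f} holds and $1\le\beta<\nu$. Let the sites be
$h\mathbb Z^d\cap D$ with $h=2^{-j}$, and let $s_\star$ have first coordinate
$1/3$. Then $\MO=O(h^{2\nu})$ and $\ML=O(h^{2\beta})$ for every
$F\in\mathcal C^\beta$. For $q=2$, there is $F\in\mathcal C^\beta$ such that
\[
 \MN\ge h^{2\beta}/\log(1/h)\qquad\text{for infinitely many }j.
\]
\end{proposition}

On lattices, therefore, no predictor improves the worst-case exponent $2\beta$
of kriging over $\mathcal C^\beta$. At random sites the worst-case exponent of
the optimal predictor is $\min(2\nu,\omega)$, which is strictly larger. We do
not know whether Theorem~\ref{thm:merge} itself holds on lattices.

\section{Discussion}\label{sec:discussion}

The two inequalities in~\eqref{eq:order} become strict for different reasons.
Kriging uses the same weights for every realization, so it is affected by
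singularities of $F$ even when their positions can be inferred from the data.
At random sites, the optimal predictor is affected to first order only by rare
configurations that the data do not resolve. Their contribution gives the
thresholds in Corollary~\ref{cor:threshold} and Theorem~\ref{thm:skew}.

Our results concern information and do not provide an efficient algorithm. They
assume a known model and noiseless observations. In Theorem~\ref{thm:holder},
the upper bound (b) is sharp in its exponent only, and the lower bound (c) holds
along a subsequence. The threshold for a fixed number $q\le d$ of latent fields
may be smaller than~\eqref{eq:threshold} and remains open.

\appendix
\section*{Organization of the appendices}

Appendix~\ref{app:tools} contains the approximation and change-of-measure
tools. Appendix~\ref{app:side} proves Proposition~\ref{prop:side}, and
Appendix~\ref{app:merge} proves Theorem~\ref{thm:merge} and
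Proposition~\ref{prop:ui}. Appendix~\ref{app:holder} proves
Theorem~\ref{thm:holder}. Appendix~\ref{app:examples} proves
Theorem~\ref{thm:skew} and Proposition~\ref{prop:lattice}. Positive constants
$c,C$ may change from line to line and never depend on $n$ or $\Lambda$. We
write $\|\cdot\|_m$ for the $L^m(\PP)$ norm.

\section{Local interpolation and changes of measure}\label{app:tools}

\subsection{A random interpolation stencil}

We use a form of local polynomial reproduction \citep{Wendland}. Let $N$ be the
dimension of the space of polynomials on $\R^d$ of degree at most
$2\lceil\nu\rceil$. Near each of the $2d$ vectors $\pm e_j/2$, within distance
$1/(8\sqrt d)$, choose a \emph{cluster} of $2N-1$ points, any $N$ of which are
unisolvent for this space. A generic choice has this property. Fix
$\varepsilon_0\le1/(8\sqrt d)$ so small that the balls $\ball(x,\varepsilon_0)$
about the chosen points are disjoint and unisolvence persists when each point
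moves within its ball.

Let $H$ be the smallest number $2^jh\le r$, $j\ge0$, for which every ball
$\ball(s_\star+Hx,\varepsilon_0H)$ contains one of
$s_1,\ldots,s_{\lfloor n/2\rfloor}$. Select the first such site in each ball.
If there is no such $H$, we say that the stencil fails. For a set $I$ of $N$
selected sites from one cluster, let
\[
 L_Ig=g(s_\star)-\sum_{i\in I}w_i^Ig(s_i)
\]
be the error of polynomial interpolation at $s_\star$. The selected sites lie in
$\ball(s_\star,H)$, and $\sum_i|w_i^I|\le C$ by compactness. We write $L$ and
$w_i$ for one fixed choice of $I$. By construction, for every $u\in\R^d$ there
is a cluster all of whose selected sites satisfy
\begin{equation}\label{eq:direction}
 u^\T(s_i-s_\star)\ge H\|u\|/(4\sqrt d).
\end{equation}

\begin{lemma}\label{lem:stencil}
The stencil fails with probability at most $Ce^{-cn}$. Off this event, every
moment of $H/h$ is bounded in $n$. Let $W$ be a centered stationary Gaussian
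field, independent of the sites, with spectral density at most $f$. For every
multi-index $a$ with $|a|\le\lceil\nu\rceil$,
\begin{equation}\label{eq:stencil}
 \Var\bigl[L_I\{(\cdot-s_\star)^aW\}\mid s_1,\ldots,s_n\bigr]\le CH^{2\nu}.
\end{equation}
Consequently, every moment of $h^{-2\nu}v_n$ is bounded in $n$.
\end{lemma}

\begin{proof}
At scale $2^jh\le r$, some ball is empty with probability at most
$C\exp(-c2^{jd})$. This proves the first two claims. The functional
$g\mapsto L_I\{(\cdot-s_\star)^ag\}$ is a signed measure on $\ball(s_\star,H)$
with bounded total variation, and it annihilates polynomials of degree at most
$\lceil\nu\rceil$. Its Fourier transform is therefore bounded by
$C\min\{1,(H\|\lambda\|)^{\lceil\nu\rceil+1}\}$. Integrating the square against
$C\|\lambda\|^{-p}$ gives~\eqref{eq:stencil}. Finally, $v_n\le CH^{2\nu}$ when
the stencil exists, and $v_n\le1$ always.
\end{proof}

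When the stencil fails, predictors built from it are set equal to
$\E Y(s_\star)$. We use them only for Lipschitz $F$, so this event contributes
an exponentially small amount to every moment. We do not mention it again.

We also use a standard consequence of Kolmogorov's continuity criterion. For
$\beta<\nu$, the H\"older norm $\|W\|_{C^\beta(D)}$ has moments of all orders,
bounded uniformly over the fields $W$ in Lemma~\ref{lem:stencil}. Integer
orders are understood as in Section~\ref{sec:main}, with a Lipschitz top
derivative.

\subsection{Test functions and a two-point bound}

Let $b$ be a positive even spectral density. For
$g(s)=\int e^{\ii\lambda^\T s}\widehat g(\lambda)\dd\lambda$, put
$\|g\|_b^2=\int|\widehat g|^2/b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \Bigl|\sum_iu_ig(x_i)\Bigr|^2\le\|g\|_b^2
 \int\Bigl|\sum_iu_ie^{\ii\lambda^\T x_i}\Bigr|^2b(\lambda)\dd\lambda .
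\end{equation}
Fix a smooth function $\varphi:\R^d\to[0,1]$, supported in the open unit ball,
with $\varphi(0)=1$. Put $\varphi_\ell(s)=\varphi\{(s-s_\star)/\ell\}$. If
$b(\lambda)\ge c(1+\|\lambda\|)^{-d-2a}$ for some $a>0$, a change of variables
gives
\begin{equation}\label{eq:bump}
 \|\varphi_\ell\|_b^2\le C\ell^{-2a},\qquad0<\ell\le1 .
\end{equation}
Apply~\eqref{eq:cs} to a prediction residual, with $\ell$ so small that
$\varphi_\ell$ vanishes at the sites. This shows that, given the sites, every
linear predictor under $b$ has MSPE at least
\begin{equation}\label{eq:linlower}
 c\min\bigl\{1,\dist(s_\star,\{s_1,\ldots,s_n\})\bigr\}^{2a}.
\end{equation}

For real $g$ with $\|g\|_f<\infty$ and $e\in\R^q$, put $Z^g=Z+ge$ and
$Y^g=F(Z^g)$. By the Cameron--Martin theorem \citep[Section~2.4]{Bogachev},
there is a centered variable $\xi$, jointly Gaussian with $Z$ and with variance
$\varsigma^2=\|g\|_f^2\|e\|^2$, such that
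$\E\Theta(Z)=\E\{\Theta(Z^g)e^{-\xi-\varsigma^2/2}\}$ for all nonnegative
functionals $\Theta$. Suppose that $\varsigma$ is bounded and that we condition
on a fixed nondegenerate vector of values or derivatives of $Z$ at $s_\star$,
taking a value in a bounded set. Then $\xi$ remains Gaussian with bounded mean
and variance. The conditional probability of $\xi>K$ is therefore uniformly
small for large $K$.

\begin{lemma}\label{lem:twopoint}
Let $E$ be an event on which $Y^g(s_i)=Y(s_i)$ for all $i\le n$,
$|Y^g(s_\star)-Y(s_\star)|\ge2u$, and $\xi\le K$, where $u,K>0$. For random or
deterministic sites,
\begin{equation}\label{eq:twopoint}
 \PP\{|Y(s_\star)-\YN|\ge u\}\ge\tfrac12e^{-K-\varsigma^2/2}\,\PP(E).
\end{equation}
If $F$ is Lipschitz and Assumption~\ref{ass:design} holds, then for every
$m\ge1$,
\begin{equation}\label{eq:gap}
 \MN-\MO\ge\frac{u^2}4\Bigl\{\tfrac12e^{-K-\varsigma^2/2}\,\PP(E)
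 -C_m(h^\nu/u)^m\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Write the probability in~\eqref{eq:twopoint} once in terms of $Z$ and once in
terms of $Z^g$, and add the two expressions. On $E$ the predictor takes the same
value in both, so at least one of the errors is at least $u$. Both weights are
at least $e^{-K-\varsigma^2/2}$ on $E$. This proves~\eqref{eq:twopoint}. For
Lipschitz $F$, Lemma~\ref{lem:stencil} gives
$\|Y(s_\star)-\YO\|_m\le C\|Z(s_\star)-M_n\|_m\le C_mh^\nu$. Markov's inequality
and~\eqref{eq:twopoint} now bound $\PP(|\YN-\YO|\ge u/2)$ from below by the
expression in braces. Apply~\eqref{eq:identities}.
\end{proof}

\section{Removing low-frequency side information}\label{app:side}

We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:info}
For every finite set $S\subset D$, we have $I\{A;Z(S)\}\le C\Lambda^d$, with $C$
independent of $S$.
\end{lemma}

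\begin{proof}
Put $t_j=2^jc_f\Lambda^{-p}$, $b_j=\min(f,t_j)$ and $a_j=b_{j+1}-b_j$. Then
$b_0=b_\Lambda$ and $0\le a_j\le b_j\mathbf1_{\{f>t_j\}}$, and only finitely
many $a_j$ are nonzero. Realize $A=\sum_jA_j$ with independent fields $A_j$ of
spectral density $a_j$. The field $B_j=B+\sum_{i<j}A_i$ has spectral density
$b_j$. Let $K_j$ and $J_j$ be the covariance matrices on $S$ of one component of
$B_j$ and of $A_j$. The chain rule, applied in decreasing order of $j$, gives
\[
 I\{A;Z(S)\}\le\sum_jI\{A_j;A_j(S)+B_j(S)\}
 =\frac q2\sum_j\log\det(\mathrm{Id}+K_j^{-1}J_j)
 \le\frac q2\sum_j\tr(K_j^{-1}J_j).
\]

Let $\chi$ be smooth, compactly supported and equal to one on $D$, and put
$e_y(s)=e^{\ii y^\T s}$. By~\eqref{eq:cs} with $g=\chi e_y$,
\[
 e_y(S)^*K_j^{-1}e_y(S)\le
 \int\frac{|\widehat\chi(\lambda-y)|^2}{b_j(\lambda)}\dd\lambda
 \le\frac C{b_j(y)} .
\]
The last step uses $b_j(y)\le C(1+\|\lambda-y\|)^pb_j(\lambda)$. This holds for
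$f$ by Assumption~\ref{ass:f}, and it is preserved by taking the minimum with a
constant. Since $J_j=\int e_y(S)e_y(S)^*a_j(y)\dd y$,
\[
 \tr(K_j^{-1}J_j)\le C\int a_j/b_j\le C\,|\{f>t_j\}|\le C2^{-jd/p}\Lambda^d .
\]
Summing over $j\ge0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:side}]
For a cube $Q\subset D$, let $\mathcal X_k(Q)$ be the list whose $i$th entry,
$i\le k$, is $(s_i,Y(s_i))$ if $s_i\in Q$ and is blank otherwise. Take
$Q=s_\star+[-2r,2r]^d$. The sites are independent of $(A,B)$. The chain rule,
the data-processing inequality and Lemma~\ref{lem:info} therefore give
\[
 \sum_{k=0}^n\int_QI\{A;Y(x)\mid\mathcal X_k(Q)\}\dd x
 =I\{A;\mathcal X_{n+1}(Q)\}\le C\Lambda^d .
\]
Hence there are deterministic $k\in\{n',\ldots,n\}$ and $x\in s_\star+[-r,r]^d$
for which the integrand is at most $\iota$.

The cube $Q'=Q+s_\star-x$ lies in $D$ and contains $s_\star+[-r,r]^d$. Put
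$\mathcal X=\mathcal X_k(Q')$. Stationarity of $(A,B)$ and uniformity of the
sites give
\[
 I\{A;Y(s_\star)\mid\mathcal X\}=I\{A;Y(x)\mid\mathcal X_k(Q)\}\le\iota .
\]
We may write $T=T(A,\mathcal X)$. Using independent randomization, draw $A'$
from the conditional law of $A$ given $\mathcal X$, and put
$T'=T(A',\mathcal X)$. The relative entropy of the law of
$(\mathcal X,A,Y(s_\star))$ with respect to that of
$(\mathcal X,A',Y(s_\star))$ is exactly $I\{A;Y(s_\star)\mid\mathcal X\}$. The
squared Hellinger distance is at most the relative entropy and does not increase
under measurable maps, which proves~\eqref{eq:side}. The remaining claims follow
from the Cauchy--Schwarz inequality and from
$\sqrt{P'(E)}\le\sqrt{P(E)}+\sqrt\iota$.
\end{proof}

\section{Merging of predictive distributions}\label{app:merge}

For $\eta>0$, put $g_\eta(\lambda)=c_f\max(\eta,\|\lambda\|)^{-p}$. If
$\Lambda=\eta/h$, each component of $x\mapsto h^{-\nu}B(s_\star+hx)$ has
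spectral density $h^{-p}b_\Lambda(\lambda/h)$, and
\begin{equation}\label{eq:rescale}
 h^{-p}b_\Lambda(\lambda/h)/g_\eta(\lambda)\longrightarrow1
 \qquad\text{uniformly in }\lambda .
\end{equation}
For $\|\lambda\|\ge\sqrt h$ this follows from the tail of $f$. For
$\|\lambda\|<\sqrt h$, the numerator and the denominator both equal
$c_f\eta^{-p}$ when $h$ is small.

For a locally finite set $X\subset\R^d$, define the kriging variance
\[
 V_\eta(X)=\inf_w\int\Bigl|1-\sum_{x\in X}w_xe^{\ii\lambda^\T x}\Bigr|^2
 g_\eta(\lambda)\dd\lambda ,
\]
where $w$ ranges over finitely supported real weights. Let $\Pi_a$ be a Poisson
process of intensity $a$ on $\R^d$, independent of $G$. As $\eta\downarrow0$,
$V_\eta(\Pi_1)$ increases to a limit $V\in[0,\infty]$. By scaling,
$V_\eta(\Pi_a)$ has the law of $a^{-2\nu/d}V_{\eta a^{-1/d}}(\Pi_1)$. Put
\[
 \Psi_{\eta,a}(t)=\E e^{-t^2V_\eta(\Pi_a)\|\nabla F(G)\|^2},\qquad
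 \Psi(t)=\E e^{-t^2V\|\nabla F(G)\|^2},
\]
with $0\cdot\infty=0$. Dominated convergence gives
\begin{equation}\label{eq:psi}
 \lim_{a\to1}\lim_{\eta\downarrow0}\Psi_{\eta,a}(t)=\Psi(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Fix $t\in\R$. Put $X_n=\exp\{\ii th^{-\nu}Y(s_\star)\}$,
$\phi_n^{\mathrm O}=\E(X_n\mid\mathcal H_n)$ and
$\phi_n^{\mathrm{NL}}=\E(X_n\mid\mathcal G_n)$. By orthogonality,
\begin{equation}\label{eq:pyth}
 \E|\phi_n^{\mathrm O}-\phi_n^{\mathrm{NL}}|^2
 =\E|\phi_n^{\mathrm O}|^2-\E|\phi_n^{\mathrm{NL}}|^2 .
\end{equation}
We show that both terms on the right tend to $\Psi(t)$. Fix $\eta>0$ and
$\theta\in(0,1)$, and take $\Lambda=\eta/h$.

\emph{Step 1: the oracle.}
Lemma~\ref{lem:stencil} gives $v_n=O_P(h^{2\nu})$. Given the sites, $M_n$ is
$N_q\{0,(1-v_n)I_q\}$, so its law tends to $\gamma_q$ in total variation. Outside
an event of probability $2\varepsilon+o(1)$, we may replace $F$ and $\nabla F$
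by $F_\varepsilon$ and $\nabla F_\varepsilon$ at both $M_n$ and $Z(s_\star)$.
Since $F_\varepsilon$ is $C^1$ and $\varepsilon$ is arbitrary,
\[
 Y(s_\star)=F(M_n)+\nabla F(M_n)^\T\{Z(s_\star)-M_n\}+o_P(h^\nu),
 \quad
 \nabla F(M_n)=\nabla F\{Z(s_\star)\}+o_P(1).
\]
In particular, $\sigma_n=O_P(1)$. Taking conditional expectations of bounded
variables gives
\begin{equation}\label{eq:oraclecf}
 \phi_n^{\mathrm O}=\exp\{\ii th^{-\nu}F(M_n)-t^2\sigma_n^2/2\}+o_P(1),
\end{equation}
and hence
\begin{equation}\label{eq:oraclemod}
 \E|\phi_n^{\mathrm O}|^2
 =\E\exp\bigl[-t^2h^{-2\nu}v_n\|\nabla F\{Z(s_\star)\}\|^2\bigr]+o(1).
\end{equation}

Take a Poisson number of sites, with mean $(1+\theta)n$. This number exceeds $n$
with probability tending to one. The corresponding points $(s_i-s_\star)/h$ can
be completed to a copy of $\Pi_{1+\theta}$ that is independent of $Z$. Kriging
variances decrease when sites are added or the spectral density is decreased.
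Since $f\ge b_\Lambda$, \eqref{eq:rescale} gives
$h^{-2\nu}v_n\ge\{1-o(1)\}V_\eta(\Pi_{1+\theta})$ with probability tending to
one. Thus
\begin{equation}\label{eq:step1}
 \limsup_n\E|\phi_n^{\mathrm O}|^2\le\Psi_{\eta,1+\theta}(t).
\end{equation}

\emph{Step 2: an observer who knows $A$.}
Put $n'=\lfloor(1-\theta)n\rfloor$, and fix $R,\varepsilon>0$. Let $\mathcal S_n$
be the set of points $(s_i-s_\star)/h$, $i\le n'$, that lie in $\ball(0,R)$. Its
law converges in total variation to that of $\Pi_{1-\theta}\cap\ball(0,R)$. Let
$\widehat w_i$ be the weights attaining $V_\eta(\mathcal S_n)$. The number of
these weights and their size are $O_P(1)$. Define
\begin{align*}
 \widehat Y&=F_\varepsilon\{A(s_\star)\}
  +\sum_i\widehat w_i\bigl[Y(s_i)-F_\varepsilon\{A(s_i)\}\bigr],\\
 \widehat\sigma^2&=V_\eta(\mathcal S_n)\,\|\nabla F_\varepsilon\{A(s_\star)\}\|^2,
 \qquad
 T=\exp(\ii th^{-\nu}\widehat Y-t^2\widehat\sigma^2/2).
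\end{align*}
Outside an event of probability at most $C(1+R^d)\varepsilon$, we have
$Y=F_\varepsilon(Z)$ at the target and at all the sites used. At these points
$B=O_P(h^\nu)$ and $A=A(s_\star)+o_P(1)$. Off that event, therefore,
\[
 h^{-\nu}\{Y(s_\star)-\widehat Y\}
 =\nabla F_\varepsilon\{A(s_\star)\}^\T
  h^{-\nu}\Bigl\{B(s_\star)-\sum_i\widehat w_iB(s_i)\Bigr\}+o_P(1).
\]
Given $A$ and the sites, the leading term is centered Gaussian with variance
$\{1+o(1)\}\widehat\sigma^2$, by~\eqref{eq:rescale}. Up to an error
$C(1+R^d)\varepsilon+o(1)$, we obtain
\[
 \E|X_n-T|^2=1-2\operatorname{Re}\E(X_n\overline T)+\E|T|^2
 =1-\E e^{-t^2\widehat\sigma^2}.
\]
The vector $A(s_\star)$ is independent of the sites, and its law tends to
$\gamma_q$. Hence
\[
 \limsup_n\E|X_n-T|^2\le
 1-\E e^{-t^2V_\eta\{\Pi_{1-\theta}\cap\ball(0,R)\}\|\nabla F(G)\|^2}
 +C(1+R^d)\varepsilon .
\]

\emph{Step 3: removal of $A$.}
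For large $n$, Proposition~\ref{prop:side} applies to $T$ with
$\iota\le C\eta^d/\theta$. Since $|T|,|T'|\le1$ and $\phi_n^{\mathrm{NL}}$ is the
best predictor of $X_n$ from $\mathcal G_n$,
\[
 1-\E|\phi_n^{\mathrm{NL}}|^2\le\E|X_n-T'|^2
 \le\E|X_n-T|^2+C(\eta^d/\theta)^{1/2}.
\]
Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $R\to\infty$. This gives
\begin{equation}\label{eq:step3}
 \liminf_n\E|\phi_n^{\mathrm{NL}}|^2\ge
 \Psi_{\eta,1-\theta}(t)-C(\eta^d/\theta)^{1/2}.
\end{equation}
Now let $\eta\downarrow0$ and then $\theta\downarrow0$ in~\eqref{eq:step1}
and~\eqref{eq:step3}. By~\eqref{eq:psi} and the nonnegativity
of~\eqref{eq:pyth},
\begin{equation}\label{eq:limit}
 \lim_n\E|\phi_n^{\mathrm{NL}}|^2=\lim_n\E|\phi_n^{\mathrm O}|^2=\Psi(t).
\end{equation}
Thus~\eqref{eq:oraclecf} also holds for $\phi_n^{\mathrm{NL}}$.

\emph{Step 4: conclusion.}
Translate $P_n$ by $-h^{-\nu}F(M_n)$. By dominated convergence, the distance in
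$L^2(e^{-t^2}\mathrm dt)$ between the resulting characteristic function and
$e^{-t^2\sigma_n^2/2}$ tends to zero in probability. This distance metrizes weak
convergence of probability measures, by L\'evy's continuity theorem. The laws
$N(0,\sigma^2)$ with $0\le\sigma\le K$ form a compact set, and each has a unique
$a$-quantile. Since $\sigma_n=O_P(1)$, both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ui}]
Apply~\eqref{eq:oraclemod} and~\eqref{eq:limit} with $F(z)=z_1$. The Laplace
transform of $h^{-2\nu}v_n$ converges to that of $V$. By
Lemma~\ref{lem:stencil}, $h^{-2\nu}v_n\to V$ in law and the means converge to
$\kappa=\E V<\infty$. The bound~\eqref{eq:linlower}, with $a=\nu$, shows that
$V>0$ almost surely. The formula for $\MO$ now follows from~\eqref{eq:BA}.

The characteristic function of $h^{-\nu}\{Y(s_\star)-Y'(s_\star)\}$ is
$\E|\phi_n^{\mathrm{NL}}|^2$. By~\eqref{eq:limit}, this variable converges in law
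to $\sqrt{2V}\,\|\nabla F(G)\|\,U$, where $U$ is an independent standard normal
variable. The limit has second moment $2\kappa\mathcal D(F)$. The second moments
converge to this value exactly when the squares are uniformly integrable, and
\eqref{eq:identities} completes the proof.
\end{proof}

\section{The H\"older threshold}\label{app:holder}

\subsection{Upper bounds}

\begin{lemma}\label{lem:moments}
Let $1\le\beta<\nu$ and $F\in\mathcal C^\beta$. For all $m\ge1$ and
$\Lambda\ge1$,
\[
 \|LY\|_m\le C_mh^\beta,\qquad
 \|L\{F(Z)-F(A)\}\|_m\le C_m(\Lambda^{-\nu}h^{\beta-1}+h^\nu).
\]
\end{lemma}

\begin{proof}
By the chain rule, $\|F(Z)\|_{C^\beta(D)}$ is bounded by a polynomial in
$\|Z\|_{C^\beta(D)}$. Taylor's theorem gives
$|LY|\le CH^\beta\|Y\|_{C^\beta(D)}$, which proves the first bound. For
$\beta=1$, the second follows from $|F(Z)-F(A)|\le C\|B\|$.

For $\beta>1$, write
\[
 F(Z)-F(A)=\int_0^1\nabla F(A+tB)^\T B\dd t .
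\]
The components of $A+tB$ have spectral density at most $f$. By the chain rule,
the norm $N_t=\|\nabla F(A+tB)\|_{C^{\beta-1}(D)}$ therefore has moments bounded
uniformly in $t$ and $\Lambda$. On $\ball(s_\star,H)$, write
$\nabla F(A+tB)=P_t+R_t$. Here $P_t$ is the Taylor polynomial at $s_\star$ of
degree less than $\beta-1$, its coefficients are bounded by $CN_t$, and
$\|R_t\|\le CN_tH^{\beta-1}$. Condition on the sites and use H\"older's
inequality. The $L^m$ norm of $L(R_t^\T B)$ is at most
$CH^{\beta-1}\Lambda^{-\nu}$. That of $L(P_t^\T B)$ is at most $CH^\nu$,
by~\eqref{eq:stencil} applied to each monomial. Integrate over $t$ and use the
moment bounds for $H/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(a) and (b)]
Put $\mathcal E_n=h^{-\nu}|Y(s_\star)-Y'(s_\star)|$. For any randomized
predictor $T'$ based on $\mathcal G_n$, the pairs $(Y(s_\star),T')$ and
$(Y'(s_\star),T')$ have the same law. Thus
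\begin{equation}\label{eq:copytail}
 \PP(\mathcal E_n>2x)\le2\PP\{|Y(s_\star)-T'|>xh^\nu\}.
\end{equation}
We choose a different predictor for each $x\ge1$. Fix $\theta\in(0,1)$, take
$m=4/(1-\theta)$, and put $x_h=h^{(\beta-\nu)/\theta}$.

If $x>x_h$, use $T'=\sum_iw_iY(s_i)$. Its error is $LY$, and
$\|LY\|_m\le Cx^\theta h^\nu$. By Markov's inequality, the right side
of~\eqref{eq:copytail} is at most $Cx^{-4}$.

If $x\le x_h$, define $\Lambda$ by $\Lambda^{-\nu}h^{\beta-1}=x^\theta h^\nu$.
Then $\Lambda^{-\nu}\le h$, so $\Lambda\ge1$. The predictor
\[
 T=F\{A(s_\star)\}+\sum_iw_i\bigl[Y(s_i)-F\{A(s_i)\}\bigr]
\]
has error $L\{F(Z)-F(A)\}$. By Lemma~\ref{lem:moments}, this error exceeds
$xh^\nu$ with probability at most $Cx^{-4}$. Proposition~\ref{prop:side}, with
$n'=\lfloor n/2\rfloor$, gives a predictor $T'$ for which the corresponding
probability is at most $Cx^{-4}+C(\Lambda h)^d$.

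Combining the two cases, for all $x\ge1$,
\begin{equation}\label{eq:tail}
 \PP(\mathcal E_n>2x)\le Cx^{-4}
 +Ch^{(\beta-1)d/\nu}x^{-\theta d/\nu}\mathbf1_{\{x\le x_h\}} .
\end{equation}

Suppose first that $d/\nu>2$. Then
$\omega-2\nu\ge(\nu-1)(d/\nu-2)>0$, so we are in case (a). Choose $\theta$ with
$\theta d/\nu>2$. The bound~\eqref{eq:tail} shows that $\mathcal E_n^2$ is
uniformly integrable.

Suppose next that $d/\nu\le2$. Multiply the second term in~\eqref{eq:tail} by
$x$ and integrate over $x\ge1$. The result is at most
\[
 Ch^{(\beta-1)d/\nu}x_h^{2-\theta d/\nu}=Ch^{d-d/\nu-2(\nu-\beta)/\theta}.
\]
As $\theta\uparrow1$, the exponent tends to $\omega-2\nu$. If $\omega>2\nu$, the
integral tends to zero for $\theta$ close to one, and $\mathcal E_n^2$ is again
uniformly integrable. Proposition~\ref{prop:ui} then gives (a). If
$\omega\le2\nu$, we obtain
$\E\mathcal E_n^2=O(h^{\omega-2\nu-\varepsilon})$, which is (b).
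\end{proof}

\subsection{A transformation with undetected features}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(c)]
\emph{Step 1: construction.}
Let $\psi$ be smooth on $\R^q$, supported in $\ball(0,1)$, and equal to one on
$\ball(0,1/2)$. For a small constant $\varepsilon>0$ and integers
$n_1<n_2<\cdots$, put
\[
 w_k=\varepsilon n_k^{-1/d},\qquad \ell_k=w_k^{1/\nu},\qquad
 \pi_k=w_k^{d-d/\nu},\qquad \Delta_k=w_k\pi_k^{-1/q}.
\]
Since $\nu>1$ and $q>d$, all four quantities tend to zero as $n_k\to\infty$, and
so does $w_k/\Delta_k$. Let $\mathcal K_0$ be empty. Let $\Gamma_k$ consist of
the points of $\Delta_k\mathbb Z^q\cap\ball(0,1)$ whose distance from
$\mathcal K_{k-1}$ exceeds $\ell_k^{1/2}$, and put
$\mathcal K_k=\mathcal K_{k-1}\cup\bigcup_{y\in\Gamma_k}\ball(y,w_k)$. The balls
of level $k$ have total volume at most $C\pi_k$.

Choose the $n_k$ inductively, so large that
\[
 \min(\Delta_k,\ell_k^{1/2})\ge10w_k,\qquad
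 \pi_k\le2^{-k}\pi_{k-1}/n_{k-1}\quad(k\ge2),\qquad
 \#\Gamma_k\ge c\Delta_k^{-q},
\]
and that $\mathcal K_k$ has less than a quarter of the volume of $\ball(0,1)$.
The constant $c$ can be taken independent of $k$, because $\mathcal K_{k-1}$ is
compact and is fixed before $n_k$ is chosen. Define
\[
 F(z)=\sum_kw_k^\beta\sum_{y\in\Gamma_k}\psi\{(z-y)/w_k\}.
\]
The summands have disjoint supports and uniformly bounded $C^\beta$ norms, so
$F\in\mathcal C^\beta$.

\emph{Step 2: a shift that leaves the data unchanged.}
Take $n=n_k$ and drop the subscript $k$ from $w,\ell,\pi,\Delta$. Shift $Z_1$ by
$g=2w\varphi_\ell$. By~\eqref{eq:bump}, $\|g\|_f^2\le Cw^2\ell^{-2\nu}=C$. With
probability at least $c\pi$, the vector $Z(s_\star)$ lies in $\ball(y,w/2)$ for
some $y\in\Gamma_k$. Condition on such a value $z$. Then $Y(s_\star)=w^\beta$,
while $Z^g(s_\star)$ lies outside $\mathcal K_k$.

The shift affects only sites with $t=\|s_i-s_\star\|\le\ell$. Since $\nu>1$, we
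have $1-\rho(s_i-s_\star)\asymp t^2$. Thus $Z(s_i)-z$ is conditionally Gaussian,
with mean $O(t^2)$ and covariance $\sigma^2I_q$, where $\sigma\asymp t$. The sum
of its density over any translate of $\Delta\mathbb Z^q$ is at most
$C(t^{-1}+\Delta^{-1})^q$. Therefore $Z(s_i)$ lies within $3w$ of
$\Delta\mathbb Z^q$ with probability at most $C\min\{1,(w/t)^q\}+C\pi$. As
$q>d$, the probability that this happens for some affected site is at most
\[
 Cn\int_{\|s\|\le\ell}\bigl[\min\{1,(w/\|s\|)^q\}+\pi\bigr]\dd s
 \le Cn(w^d+\ell^d\pi)\le C\varepsilon^d .
\]
The constant does not depend on $\varepsilon$ or on the sequence $(n_k)$. We fix
$\varepsilon$ so that this bound is at most $1/4$.

The probability that $\|Z(s_i)-z\|>\ell^{1/2}/2$ for some affected site is at
most $Cne^{-c/\ell}$, which tends to zero. Also, $\xi>K$ has conditional
probability at most $1/4$ for a suitable constant $K$. Outside these three
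events, both $Z(s_i)$ and $Z^g(s_i)$ lie outside $\mathcal K_k$ at every
affected site.

It remains to exclude the later levels. The unconditional probability that $Z$
or $Z^g$ falls in a ball of level greater than $k$, at the target or at any
site, is at most $Cn_k\sum_{j>k}\pi_j\le C2^{-k}\pi$.

For large $k$, we have thus found an event of probability at least $c\pi$ on
which the data agree, $Y(s_\star)-Y^g(s_\star)=w^\beta$, and $\xi\le K$.
Apply~\eqref{eq:gap} with $u=w^\beta/2$. Since $\beta<\nu$, its last term is
$o(\pi)$ for large $m$. Hence $\MN-\MO\ge cw^{2\beta}\pi\ge ch^\omega$ along
$n=n_k$.
\end{proof}

\section{Kinked transformations and lattices}\label{app:examples}

\subsection{Skew-Gaussian and censored fields}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
Changing the signs of $Y$ and $Z_2$ if necessary, assume $\delta>0$. Both fields
have the form $Y=\max(Y_+,Y_-)$, with $Y_+-Y_-=c_0Z_1$ for some $c_0>0$. For the
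skew-Gaussian field, $Y_\pm=\mu+\tau Z_2\pm\delta Z_1$. For the censored field,
$Y_+=Z_1$ and $Y_-=0$. The order of $\MO$ is given by
Proposition~\ref{prop:ui}.

\emph{Step 1: upper bound for the optimal predictor.}
Fix $\alpha\in(1,2]$ with $\alpha<\nu$. Let $\Xi$ be the maximum of $|L_IY_\pm|$
over both signs and all admissible sets $I$. By Lemma~\ref{lem:stencil},
$\|\Xi\|_4\le Ch^\nu$. Put
\[
 \zeta=\bigl\{CH^\alpha\|Z_1\|_{C^\alpha(D)}-|Z_1(s_\star)|
       -H\|\nabla Z_1(s_\star)\|/(4\sqrt d)\bigr\}_+ ,
\]
where $C$ is the constant in Taylor's theorem. Define $\Xi'$ and $\zeta'$ in the
same way from $Z'$. They have the same laws as $\Xi$ and $\zeta$. We claim that
\begin{equation}\label{eq:kink}
 |Y(s_\star)-Y'(s_\star)|\le\Xi+\Xi'+C(\zeta+\zeta').
\end{equation}

By symmetry, suppose that $Y(s_\star)\ge Y'(s_\star)$. Let $\sigma$ be the sign
of $Z_1(s_\star)$, so that $Y(s_\star)=Y_\sigma(s_\star)$. Choose the cluster
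in~\eqref{eq:direction} for $u=\sigma\nabla Z_1(s_\star)$. At its sites, Taylor's
theorem gives $-\sigma Z_1(s_i)\le\zeta$, and hence
$|Y_\sigma(s_i)-Y(s_i)|\le c_0\zeta$. Among these $2N-1$ sites, there is a set
$I$ of $N$ sites on which $Y'$ equals the same branch $Y'_{\sigma'}$. On $I$ we
have $Y'_{\sigma'}=Y'=Y$. Since $Y'\ge Y'_{\sigma'}$ everywhere,
\[
 0\le Y(s_\star)-Y'(s_\star)\le Y_\sigma(s_\star)-Y'_{\sigma'}(s_\star)
 =L_IY_\sigma-L_IY'_{\sigma'}+\sum_{i\in I}w_i^I\{Y_\sigma(s_i)-Y(s_i)\}.
\]
This proves~\eqref{eq:kink}.

The vector $J=(Z_1(s_\star),\nabla Z_1(s_\star))$ is nondegenerate because
$f>0$, so it has a bounded density. Regress $Z_1$ on $J$. The regression
coefficients are linear combinations of translates of $\rho$ and $\nabla\rho$,
which belong to $C^\alpha(D)$ because $\alpha+1<2\nu$. Thus
$\|Z_1\|_{C^\alpha(D)}\le N_0+C\|J\|$, where $N_0$ is independent of $J$ and has
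moments of all orders. Take $r$ small. As $H\le r$ and $\alpha>1$, the term
$CH^\alpha\|J\|$ is absorbed by the negative terms in $\zeta$, giving
\[
 \zeta\le\bigl\{CN_0H^\alpha-c|Z_1(s_\star)|-cH\|\nabla Z_1(s_\star)\|\bigr\}_+ .
\]
Given $N_0$ and $H$, the right side is nonzero with probability at most
$CN_0^{d+1}H^{\alpha+d(\alpha-1)}$. Therefore
\[
 \E\zeta^2\le Ch^{3\alpha+d(\alpha-1)} .
\]
For $\nu>2$, take $\alpha=2$, which gives $Ch^{d+6}$. For $\nu\le2$, take
$\alpha$ close to $\nu$, which gives $o(h^{2\nu})$. Now~\eqref{eq:kink} yields
the upper bound for $\MN$. If $\nu<3+d/2$, then $h^{-\nu}\zeta\to0$ in $L^2$,
while $h^{-\nu}\Xi$ is bounded in $L^4$. Proposition~\ref{prop:ui} then gives
$\MN\sim\MO$.

\emph{Step 2: unobserved excursions.}
Let $\nu>2$, and put $\ell=h^{2/\nu}$ and $g=3h^2\varphi_\ell$.
By~\eqref{eq:bump}, $\|g\|_f\le C$. Shift $Z$ in the direction
$e=(-1,-\delta/\tau)$ for the skew-Gaussian field and $e=-1$ for the censored
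field. The shift decreases $Z_1$ by $g$ and leaves $Y_-$ unchanged. Let $E$ be
the event that
\[
 h^2\le Z_1(s_\star)\le2h^2,\qquad\|\nabla Z_1(s_\star)\|\le h,\qquad
 \nabla^2Z_1\preceq-I_d\ \text{ on }\ball(s_\star,\ell),\qquad\xi\le K,
\]
and that $\ball(s_\star,4h)$ contains no site.

The first two conditions hold with probability at least $ch^{d+2}$. Given $J$,
the Hessian at $s_\star$ is a nondegenerate Gaussian symmetric matrix, again
because $f>0$. The Hessian field is continuous and $\ell\to0$. The third
condition therefore has conditional probability bounded away from zero, and
this remains true together with the fourth if $K$ is large. The condition on the
sites is independent of the others and has probability bounded away from zero.
Hence $\PP(E)\ge ch^{d+2}$.

On $E$, a site at distance $t\in[4h,\ell]$ from $s_\star$ satisfies
$Z_1(s_i)\le2h^2+ht-t^2/2<0$. Thus $Y(s_i)=Y_-(s_i)=Y^g(s_i)$. More distant
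sites are not affected by the shift. At the target,
$Y^g(s_\star)=Y_-(s_\star)\le Y(s_\star)-c_0h^2$. Applying~\eqref{eq:gap} with
$u=c_0h^2/2$ and large $m$ gives
\[
 \MN-\MO\ge ch^{d+6}\qquad\text{for all large }n .
\]
Together with $\MN\ge\MO\asymp h^{2\nu}$, this proves the remaining claims about
$\MN$.

\emph{Step 3: kriging.}
With $\sigma$ as in Step~1,
\[
 |LY|\le|LY_\sigma|+C\bigl\{CH\|Z_1\|_{C^1(D)}-|Z_1(s_\star)|\bigr\}_+ .
\]
Regressing on $Z_1(s_\star)$ as before shows that the last term has second moment
$O(h^3)$. Hence $\ML\le C(h^{2\nu}+h^3)$.

The spectral density of $Y$ is $f_Y=\sum_{k\ge1}a_kf^{*k}$, where $a_k\ge0$ is
the squared norm of the component of $F$ of Hermite degree $k$. For both models,
$a_{2k}\asymp k^{-5/2}$ \citep[Appendices~A.3 and~E.3]{BA}. The probability
density $f$ is bounded and centered, with a finite nonsingular covariance
matrix. The local limit theorem states that $k^{d/2}f^{*k}(\sqrt k\,\cdot)$
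converges uniformly to a normal density \citep[Theorem~19.1]{BR}. Thus
$f^{*k}(\lambda)\ge ck^{-d/2}$ for $k\ge\max(k_0,\|\lambda\|^2)$ and some $k_0$.
Summing over such even $k$ gives $f_Y(\lambda)\ge c(1+\|\lambda\|)^{-d-3}$.
By~\eqref{eq:linlower} with $a=3/2$, we obtain $\ML\ge ch^3$. Since also
$\ML\ge\MO$, the proof is complete.
\end{proof}

\subsection{Aliasing on lattices}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Use all lattice sites to form the stencil. It exists with $H\le Ch$ for small
$h$. The upper bounds then follow from~\eqref{eq:stencil}, \eqref{eq:BA} and the
first bound in Lemma~\ref{lem:moments}.

Let $\chi$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$.
For a decreasing sequence $h_k=2^{-j_k}$, define
\[
 F(z_1,z_2)=\sum_{k\ge1}h_k^\beta\,\chi(z_2-3k)\cos(2\pi z_1/h_k).
\]
The summands have disjoint supports and uniformly bounded $C^\beta$ norms, so
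$F\in\mathcal C^\beta$. The event $E_k=\{\sup_D|Z_2-3k|\le1/2\}$ has a
probability $p_k$ that does not depend on the sequence $(h_k)$. It is positive,
because the Cameron--Martin space contains a function equal to $3k$ on $D$ and
centered balls have positive Gaussian measure.

Take $h=h_k$. Shift $Z_1$ by a fixed smooth compactly supported function $g$
that equals the first coordinate on $D$. On $E_k$ we have
$Y=h^\beta\cos(2\pi Z_1/h)$ throughout $D$. At every site $g/h$ is an integer, so
the data are unchanged. At the target, the phase $\vartheta=2\pi Z_1(s_\star)/h$
changes by $\pm2\pi/3$ modulo $2\pi$. Therefore
\[
 |Y^g(s_\star)-Y(s_\star)|=\sqrt3\,h^\beta|\sin(\vartheta\pm\pi/3)| .
\]
The phase is asymptotically uniform modulo $2\pi$, so this difference is at
least $\sqrt3\,h^\beta/2$ with probability tending to $2/3$. Choose $K$ with
$\PP(\xi>K)\le1/6$. Both $\vartheta$ and $\xi$ depend only on $Z_1$ and are
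independent of $E_k$. By~\eqref{eq:twopoint}, $\MN\ge cp_kh_k^{2\beta}$ for large
$k$, with $c$ independent of $k$ and of the sequence $(h_k)$. Choosing $h_k$ so
small that $cp_k\ge1/\log(1/h_k)$ completes the proof.
\end{proof}

\end{document}
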